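\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\rs}{\mathsf{r}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{A Second-Moment Proof of PAC-MDP Learning With Temporal Logic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the theorem of Fu and Topcu that a nearly optimal policy for a temporal logic specification can be learned in an unknown Markov decision process (MDP) in polynomially many steps. We give a short proof from one inequality: after $n$ steps, however they are chosen, the centered transition counts have expected squared norm at most $n$. When restarts are counted as transitions too, this inequality shows both that learning stops and that the learned model is accurate. The proof needs no explore-or-exploit lemma, auxiliary MDP, Chernoff bound or union bound. The guarantee holds at every state, with the original horizon and error, and the number of steps does not depend on the automaton. The theorem as printed needs corrections, which we state and justify by examples.
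\end{abstract}

\section{Introduction}
A controller for a system with unknown dynamics has to be built from observations that the controller itself selects. A robot on unfamiliar ground, for instance, finds out how its wheels slip only where it decides to drive. A guarantee for such a learner must show that every state is observed often enough, and that observations selected in this way give an accurate model.

Fu and Topcu \cite[Theorem~1]{FT} stated a probably approximately correct (PAC) guarantee of this kind for linear temporal logic (LTL). Suppose that an optimal policy attains its value, up to $\epsilon$, within $T$ steps. Then polynomially many observations suffice to find, with probability $1-\delta$, a policy whose $T$-step value is within $3\epsilon$ of the optimum at every state. The aim of this paper is to derive this from one variance computation and one induction.

Earlier proofs of such results follow two routes. The first directs the learner toward what it has not yet seen, as in E$^3$ \cite{KS} and R-max \cite{BT}. Reference \cite{FT} takes this route. It combines a Chernoff bound, a simulation lemma, an auxiliary MDP with an accepting sink, and an explore-or-exploit lemma. Reference \cite{PST} uses the same plan with a different time parameter, and \cite{SBC,ACK} reduce reachability to finite-horizon learning. These later results concern the value from the initial state or distribution. The second route assumes that any state-action pair can be sampled on request \cite{KS99,Kakade}; reference \cite{VLCY} applies it to LTL. The algorithm of \cite{FT} uses restarts at random states, which can imitate such requests, and this is the shortest existing argument that we know. Besides the simulation lemma, it needs a tail bound on the time to collect the samples, a reduction to independent samples, a concentration inequality for each pair, and a union bound.

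We replace these last four steps by Lemma~\ref{lm:noise}. The orthogonality behind that lemma is classical in the statistics of Markov chains \cite{AG,Bil}, and coverage by random restarts is the familiar idea of exploring starts \cite{SB}. Lemma~\ref{lm:sim} is the simulation lemma of \cite{KS}, with its usual inductive proof. Our contribution is to put the restarts in the same table as the transitions, so that a single event gives termination and accuracy, whatever controller runs on the known states.

Read literally, the theorem of \cite{FT} is false. We prove it with four corrections, and Section~\ref{sec:examples} shows why each is needed.
\begin{enumerate}
\item Restarts are made at regular intervals. With the original rule, the algorithm may never halt.
\item The learner knows which transitions are possible, as in the usual reading of \cite{FT} (see \cite{PST,ACK}). Corollary~\ref{cor:structure} removes this assumption under a Dirichlet prior of the kind used in \cite{FT}.
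\item The returned policy has $3\epsilon$-mixing time at most $T$. No learner can ensure the claimed $\epsilon$-mixing time $T$.
\item The policy can be memoryless, or it can be computed in polynomial time by value iteration. Unless $\mathsf{NP}=\mathsf{RP}$, one cannot have both at horizon $T$. Corollary~\ref{cor:memoryless} gives both for the probability of satisfying the specification.
\end{enumerate}

\section{Preliminaries}
\begin{definition}
A labeled MDP $M$ has a finite state set $Q$ with $N=\abs{Q}$, an initial state $q_0$, a finite action set $\Sigma$, and a labeling $L:Q\to2^{\mathcal{AP}}$ by sets of atomic propositions. Every state $q$ has at least one enabled action. Each enabled pair $(q,\sigma)$ has a distribution $P_{q,\sigma}$ on $Q$ for the next state. The \emph{structure} of $M$ is the set of triples $(q,\sigma,q')$ with $P_{q,\sigma}(q')>0$.
\end{definition}

\subsection{Specifications}
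An LTL formula $\varphi$ is given as a deterministic Rabin automaton $\calA_\varphi$ with state set $S$, transition function $T_s$ and pairs $(J_i,K_i)$ of subsets of $S$. A run is accepting if, for some $i$, it visits $J_i$ finitely often and $K_i$ infinitely often.

\subsection{Policy synthesis in a known MDP}
\begin{definition}
The product MDP $\calM$ has state set $V=Q\times S$. From $v=(q,s)$, action $\sigma$ leads to $(q',T_s(s,L(q')))$ with probability $P_{q,\sigma}(q')$. For $u:V\to\mathbb{R}$, write
\begin{equation}\label{eq:delta}
\Delta_\sigma u(v)=\sum_{q'\in Q}P_{q,\sigma}(q')\,u\big(q',T_s(s,L(q'))\big).
\end{equation}
\end{definition}

A \emph{policy} is a sequence $f=(f_0,f_1,\ldots)$, where $f_t:V\to\Sigma$ selects an enabled action at time $t$. It is \emph{memoryless} if all the $f_t$ are equal.

An end component is a set of states, with a nonempty set of actions at each, that is closed and strongly connected under these actions. It is accepting if it avoids $Q\times J_i$ and meets $Q\times K_i$ for some $i$. Let $\calC$ be the union of the accepting end components.\footnote{Reference \cite{FT} allows only one action per state, which can give a smaller set $\calC$. Our bounds on steps and error hold for any target set, so they cover both conventions.} As in \cite{FT}, we take the following facts as background \cite[Ch.~10]{BK}. The set $\calC$ can be computed in polynomial time from the structure and $\calA_\varphi$. From $\calC$, acceptance can be ensured with probability one. The maximal probability of acceptance equals the maximal probability of reaching $\calC$, and one memoryless policy attains the latter from all states.

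\subsection{Problem statement}
\begin{definition}
Let $U^f(v,t)$ be the probability of reaching $\calC$ from $v$ within $t$ steps under $f$. Put $U^f(v)=\lim_t U^f(v,t)$ and $U^\ast(v)=\max_fU^f(v)$. The policy $f$ is \emph{optimal} if $U^f(v)=U^\ast(v)$ for all $v$. Its \emph{$\epsilon$-mixing time} (the $\epsilon$-state value mixing time of \cite{FT}) is the least $t$ with $U^f(v)-U^f(v,t)\le\epsilon$ for all $v$.
\end{definition}

The learner is given $\calA_\varphi$ and the states, labels and structure of $M$. In one \emph{step} it either takes an enabled action and sees the next state, or restarts at a random state of $Q$. Both operations occur in the algorithm of \cite{FT}; we take the random state to be uniform.

\begin{problem}
Let $\epsilon>0$, $0<\delta<1$ and $T\in\mathbb{N}$ be given, and suppose that an optimal memoryless policy $f^\ast$ has $\epsilon$-mixing time at most $T$. In polynomially many steps, find with probability at least $1-\delta$ a policy $f$ such that
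\begin{equation}\label{eq:goal}
\abs{U^f(v,T)-U^\ast(v)}\le3\epsilon\quad\text{for all }v\in V.
\end{equation}
\end{problem}
If $\epsilon>1$ or $T=0$, every policy satisfies \eqref{eq:goal}. We therefore assume $\epsilon\le1$ and $T\ge1$.

\section{Main result}
\subsection{Overview}
The learner records the outcome of every step in a table of counts. After $n$ steps, the random error in the whole table has size about $\sqrt n$, while the number of restarts is proportional to $n$. Each state therefore receives a share of the restarts proportional to $n$, and its actions can be tried that often. Dividing the error by these counts shows that the estimated probabilities are accurate.

\subsection{Estimation of transition probabilities}
The table has a row $x$ for each enabled pair $(q,\sigma)$, and one more row $x=\rs$ for restarts, with $P_\rs$ uniform on $Q$. Thus every step selects a row $x$ and draws the next state from $P_x$. Let $n_x$ be the number of steps so far that selected $x$, and let $\theta_x(q')$ count those that led to $q'$. The maximum likelihood estimate (for $n_x>0$) and the centered counts are
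\[
\overline P_x=\theta_x/n_x,\qquad D_x=\theta_x-n_xP_x.
\]
Let $D^t$ be the table $(D_x)_x$ after $t$ steps; it stays fixed once the learner halts. We write $\norm{\cdot}$ for the Euclidean norm over all entries.

\begin{lemma}\label{lm:noise}
For every learner and every $t$, $\E\norm{D^t}^2\le t$.
\end{lemma}
\begin{proof}
Condition on the first $t$ steps and on the row $x$ selected next, if there is one. The step adds $\xi=e_Y-P_x$ to row $x$, where $Y$ has distribution $P_x$ and $e_Y$ is the unit vector at $Y$. Conditionally, $\E\xi=0$ and $\E\norm{\xi}^2=1-\norm{P_x}^2\le1$. The cross term in $\norm{D^t_x+\xi}^2$ thus has mean zero, and $\E\norm{D^{t+1}}^2\le\E\norm{D^t}^2+1$. Since $D^0=0$, the claim follows.
\end{proof}

\subsection{Approximating the underlying MDP}
Define $\overline\Delta_\sigma$ and $\overline U^f$ with $\overline P$ in place of $P$, keeping the target $\calC$.

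\begin{lemma}\label{lm:sim}
If $\norm{\overline P_x-P_x}_1\le\alpha$ for all enabled pairs $x$, then $\abs{\overline U^f(v,t)-U^f(v,t)}\le\alpha t$ for all $f$, $v$ and $t$.
\end{lemma}
\begin{proof}
We use induction on $t$. The two values agree if $t=0$ or $v\in\calC$. Otherwise let $\sigma=f_0(v)$, and let $\overline u$ and $u$ be the $(t-1)$-step values of $(f_1,f_2,\ldots)$ in the two models. The difference to be bounded is
\[
\overline\Delta_\sigma(\overline u-u)(v)+(\overline\Delta_\sigma-\Delta_\sigma)u(v).
\]
In absolute value, the first term is at most $\alpha(t-1)$ by induction. The second is at most $\alpha$ by \eqref{eq:delta}, since $0\le u\le1$.
\end{proof}

Value iteration in the learned model starts from the indicator $W_0$ of $\calC$. It sets $W_t=1$ on $\calC$ and $W_t=\max_\sigma\overline\Delta_\sigma W_{t-1}$ elsewhere. Then $W_T(v)=\max_f\overline U^f(v,T)$, and the maximizing actions form one policy that attains $W_T$ at all states. Define
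\[
\gap(f)=\max_{v\in V}\big(W_T(v)-\overline U^f(v,T)\big).
\]

\section{The PAC-MDP algorithm and its guarantee}
Put
\[
\alpha=\frac{\epsilon}{4T},\qquad
m=\left\lceil\frac{2(T+1)N^2\abs{\Sigma}}{\alpha^2\delta}\right\rceil .
\]
A state $q$ is \emph{known} once $n_{q,\sigma}\ge m$ for every action $\sigma$ enabled at $q$. Let $\calF$ be either the class of all policies or the class of memoryless policies.

\begin{algorithm}[h]
\DontPrintSemicolon
\While{some state is unknown}{
take one step, by the first rule that applies:\;
(1) if the last $T$ steps were all actions, restart;\;
(2) if the current state $q$ is unknown, take an enabled action $\sigma$ with $n_{q,\sigma}<m$;\;
(3) take any enabled action, or restart.\;
}
\Return a policy $f\in\calF$ that minimizes $\gap(f)$.
\caption{Learning and synthesis with restarts}\label{alg}
\end{algorithm}

Rule (2) is a form of balanced wandering \cite{KS}. Rule (3) may follow any polynomial-time controller, including the optimistic one of \cite{FT}, which is recomputed only when a state becomes known. The estimator and the stopping rule are those of \cite{FT}, except that we define known states by a visit count in place of a variance test.

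\begin{theorem}\label{thm}
For either class $\calF$, with probability at least $1-\delta$, Algorithm~\ref{alg} halts within
\[
n=2(T+1)N\abs{\Sigma}m=O\!\left(\frac{N^3\abs{\Sigma}^2T^4}{\epsilon^2\delta}\right)
\]
steps and returns a policy $f\in\calF$ that satisfies \eqref{eq:goal} and has $3\epsilon$-mixing time at most $T$. On this event, the space used is polynomial in $N$, $\abs{\Sigma}$, the size of $\calA_\varphi$, $T$, $1/\epsilon$ and $1/\delta$. If $\calF$ is the class of all policies, so is the time.
\end{theorem}

\begin{proof}
By Lemma~\ref{lm:noise} and Markov's inequality, the bound
\begin{equation}\label{eq:good}
\norm{D^n}<\alpha m/\sqrt N
\end{equation}
fails with probability at most $nN/(\alpha m)^2\le\delta$. Assume \eqref{eq:good}. The rest of the proof is deterministic.

\emph{Termination.} Suppose that $q$ is still unknown after $n$ steps. Rule (2) has then been used at $q$ fewer than $\abs{\Sigma}m$ times. Such a use follows every restart that lands at $q$ before step $n$, so $\theta_\rs(q)\le\abs{\Sigma}m$. By rule (1), $n_\rs\ge n/(T+1)=2N\abs{\Sigma}m$. Hence
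\[
D^n_\rs(q)=\theta_\rs(q)-n_\rs/N\le-\abs{\Sigma}m,
\]
which contradicts \eqref{eq:good}.

\emph{Accuracy.} The final table is therefore $D^n$, and every enabled pair $x$ has $n_x\ge m$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:rows}
\norm{\overline P_x-P_x}_1=\norm{D^n_x}_1/n_x\le\sqrt N\,\norm{D^n}/m<\alpha.
\end{equation}
By Lemma~\ref{lm:sim}, the learned $T$-step value of every policy is within $\epsilon/4$ of its true $T$-step value.

\emph{Optimality.} No true $T$-step value exceeds $U^\ast(v)$, and that of $f^\ast$ is at least $U^\ast(v)-\epsilon$. So for all $v$,
\begin{equation}\label{eq:sandwich}
U^\ast(v)-\tfrac54\epsilon\le\overline U^{f^\ast}(v,T)\le W_T(v)\le U^\ast(v)+\tfrac14\epsilon.
\end{equation}
Since $f^\ast\in\calF$, this gives $\gap(f)\le\gap(f^\ast)\le\frac32\epsilon$. Therefore
\[
U^f(v,T)\ge W_T(v)-\tfrac32\epsilon-\tfrac14\epsilon\ge U^\ast(v)-3\epsilon.
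\]
Together with $U^f(v,T)\le U^f(v)\le U^\ast(v)$, this proves \eqref{eq:goal} and the bound on the mixing time.

Finally, value iteration finds a policy of gap zero in polynomial time. A memoryless policy of least gap can be found by enumeration in polynomial space.
\end{proof}

Note that neither $n$ nor \eqref{eq:good} involves the automaton. One run therefore serves, simultaneously, all specifications that meet the mixing assumption with the same $T$.

The next two results are supplements to the theorem. The first dispenses with a known structure. Its case (a) is the assumption made in \cite{Brazdil,VLCY}, and its case (b) makes the Dirichlet assumption of \cite[Sec.~III-B]{FT} quantitative.

\begin{corollary}\label{cor:structure}
Suppose that the learner knows the enabled actions but not the structure, and computes $\calC$ from $\overline P$. With a suitable $\alpha$, Theorem~\ref{thm} holds in each of the following cases, with bounds that are also polynomial in $1/p$ or $A$.

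(a) A lower bound $p>0$ on the positive transition probabilities is given.

(b) Each $P_{q,\sigma}$ is drawn from a Dirichlet distribution on an unknown support, with positive integer parameters whose sum is at most a given $A$. The probability $1-\delta$ includes this draw. For flat priors, $A=N$ suffices.
\end{corollary}
\begin{proof}
(a) Take $\alpha=\min\{\epsilon/(4T),p\}$. By \eqref{eq:rows}, every possible transition has been observed, and no other transition can be. So the learned structure and $\calC$ are correct, and the proof above applies.

(b) A positive entry of $P$ either equals $1$ or has a beta distribution with integer parameters $a,b\ge1$, where $a+b\le A$. This is the distribution of the $a$-th smallest of $a+b-1$ independent uniform variables on $[0,1]$. The entry is thus below $p$ with probability at most $Ap$. Hence $p=\delta/(2AN^2\abs{\Sigma})$ is a valid lower bound with probability at least $1-\delta/2$. Apply (a) with $\delta/2$.
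\end{proof}

\begin{corollary}\label{cor:memoryless}
On the event \eqref{eq:good}, the same data yield in polynomial time a memoryless policy $f$ with $U^f(v)\ge U^\ast(v)-2\epsilon$ for all $v$.
\end{corollary}
The Appendix contains the proof.

\section{Examples}\label{sec:examples}
These examples justify the four corrections in the Introduction. In each, $\varphi$ asks that goal states be visited infinitely often. The automaton only remembers the last label, so we omit its coordinate. A state is not a goal unless we say so.

\subsection{The original restart rule may never apply}
Let $q_0$ lie on a deterministic cycle of length two with no exit, and let $Q$ contain further states. The algorithm of \cite{FT} restarts only at an accepting end state or at a self-loop of estimated probability one. It meets neither, so it never sees the other states and never halts. Resets to $q_0$ would not help, since \eqref{eq:goal} also concerns the other states.

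\subsection{Some information about the structure is needed}
This example adapts those of \cite{Alur,YLC}. Two actions lead from $q_0$ to two goal states. One is absorbing. The other moves to an absorbing non-goal state with probability $\gamma>0$, and otherwise stays put. The two actions have values $1$ and $0$, and $T=1$.

Exchange the dynamics of the two goal states to get a second MDP. The first $n$ steps of any learner in the two MDPs can be coupled to agree with probability at least $1-n\gamma$. Its two probabilities of returning the right action within $n$ steps thus sum to at most $1+n\gamma$. For $\epsilon<1/3$ and $\delta<1/2$, no step bound independent of $\gamma$ is possible.

\subsection{The mixing tolerance cannot remain $\epsilon$}
Let $g$ be an absorbing goal, let $b$ be absorbing, and let $d$ lead to $g$. At $q_0$, two actions have the distributions
\[
(\tfrac12,\tfrac14,\tfrac14)\quad\text{and}\quad(\tfrac12-2\gamma,\tfrac14+\gamma,\tfrac14+\gamma)
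\]
on $(g,d,b)$, where $0<\gamma<1/4$. Take $\epsilon=1/4$. Only the first action is optimal. Its $\epsilon$-mixing time is $T=1$, while that of the second is $2$. Exchanging the actions preserves the structure. The coupling above, now with $2n\gamma$, shows that for $\delta<1/2$ no step bound independent of $\gamma$ ensures $\epsilon$-mixing time at most $T$.

\subsection{Memoryless synthesis at horizon $T$ is NP-hard}
Given a formula in conjunctive normal form, take an absorbing goal $g$ and a deterministic path $d_3\to d_2\to d_1\to g$. For each variable $y$, add states $y$ and $\neg y$.
\begin{itemize}
\item At $y$, action \textsf{true} leads to $d_1$. Action \textsf{false} leads to $d_2$ with probability $1/4$, and otherwise to $g$.
\item The state $\neg y$ leads to $y$ with probability $1/4$, and otherwise to $g$.
\item Each clause has a state, with one action leading to each of its literals.
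\end{itemize}
Every policy reaches $g$, so all policies are optimal. A memoryless policy amounts to a truth assignment and a choice of one literal per clause. From a clause state, its probability of missing $g$ for three steps is as follows.
\[
\begin{array}{c|cc}
\text{chosen literal}&y=\textsf{true}&y=\textsf{false}\\\hline
y&0&1/4\\
\neg y&1/4&1/16
\end{array}
\]
From any other state this probability is at most $1/16$.

Take $T=3$ and $\epsilon=1/16$. If the formula is satisfiable, some optimal memoryless policy has $\epsilon$-mixing time $3$. Since $3\epsilon<1/4$, any memoryless policy satisfying \eqref{eq:goal} chooses a true literal in every clause. A polynomial-time learner that returns such a policy could be run on a simulation of this MDP and its assignment checked, giving $\mathsf{NP}=\mathsf{RP}$.

\section{Conclusion and future work}
We proved the corrected PAC-MDP theorem for temporal logic specifications from one second-moment bound. A guarantee at every state requires access to every state, and once restarts provide that access, optimism plays no part in the proof. The price of Markov's inequality is a step bound linear in $1/\delta$. The theorem of \cite{FT} allows this, although exponential tail bounds give a logarithmic dependence.

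If the system can only be reset to $q_0$, and only the value there is sought, as in \cite{PST}, then Lemma~\ref{lm:noise} still holds but our termination argument does not. It would be useful to have an equally short treatment of that setting.

\appendix
\begin{proof}[Proof of Corollary~\ref{cor:memoryless}]
We charge a small cost for each step, as in stochastic shortest path problems \cite{BTs}. Let
\[
Z(v)=\max_{0\le t\le T}\big(W_t(v)-2\alpha t\big)\in[0,1].
\]
If $v\notin\calC$ and $Z(v)>0$, the maximum is attained at some $t\ge1$. Let $f(v)$ be an action $\sigma$ with $W_t(v)=\overline\Delta_\sigma W_{t-1}(v)$. From $W_{t-1}\le Z+2\alpha(t-1)$ and \eqref{eq:rows}, we get
\begin{equation}\label{eq:drift}
Z(v)\le\overline\Delta_\sigma Z(v)-2\alpha\le\Delta_\sigma Z(v)-\alpha.
\end{equation}
At the remaining states, let $f$ take any enabled action.

Suppose that $h=Z-U^f$ has a positive maximum, attained at $v$. Then $v\notin\calC$ and $Z(v)>0$. With $\sigma=f(v)$ we have $U^f(v)=\Delta_\sigma U^f(v)$, so \eqref{eq:drift} gives $h(v)\le\Delta_\sigma h(v)-\alpha<h(v)$, a contradiction. Hence, by \eqref{eq:sandwich},
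\[
U^f\ge Z\ge W_T-\tfrac12\epsilon\ge U^\ast-\tfrac74\epsilon.\qedhere
\]
\end{proof}

\end{document}
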